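# The Price of Rare Witnesses: An Exact Data Threshold for One-Pass, Memory-Bounded Gaussian MIL

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Instance Learning (MIL) in pathology must learn from few slides, each with many patches and sometimes only a handful of malignant ones. Experiments suggest that softmax-weighted training with max-pooled prediction is then as good as much larger models. We prove an exact version of this claim for one-pass training in a Gaussian model. Normal patches are standard Gaussian in $\mathbb R^d$. Each of the $N$ patches of a tumor slide is, independently with probability $k/N$, shifted by an unknown random vector of length about $\mu$. We let $N\to\infty$ with $d$ polynomial in $N$, with $k\ge1$ polynomially smaller than $d$ and $\sqrt N$, and with $\mu^2/\log N$ bounded and bounded away from $2$ from above.

The threshold is $n_\star=Nd/(k^2\mu^4)$ tumor slides, with leading constant exactly one. Above it, a softmax update with a tuning-free temperature schedule and $O(d\log N)$ bits of memory has vanishing error. Below it, **every** one-pass learner whose memory is polynomially smaller than $d\min\{d,\sqrt{N/k}\}$ bits performs at chance, whatever its architecture, optimizer or running time. No hardness conjecture is used. We also determine the optimal learning curve of these learners below the threshold, and show that $O(d^2\log N)$ bits suffice to beat the constant.

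## 1 Introduction

A pathology slide is cut into thousands of patches, and its label may be decided by one or two of them, called *witnesses*. MIL trains a patch scorer from slide labels through a pooling function. Labeled slides are scarce, so it matters how many a method needs, and whether a larger model would need fewer.

Jafarinia et al. [1] approach this through log-sum-exp pooling,

$$\mathsf{LSE}_\beta(q)=\frac1\beta\log\Big(\frac1N\sum_{i=1}^Ne^{\beta q_i}\Big),\qquad \nabla\mathsf{LSE}_\beta(q)=\operatorname{softmax}(\beta q).$$

Their Maxsoft rule predicts with the maximum score and trains with the softmax gradient. They report that it matches or beats Transformer-based pooling on small datasets, and they ask for a way to choose $\beta$ without a search.

Two mathematical questions lie behind these findings. Is there a right temperature? And is there a reason why a more elaborate model cannot do better? The second question concerns all learners at once, so analyzing particular architectures cannot settle it.

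In this paper we answer both questions for one-pass, memory-bounded training in the Gaussian model of Section 3. Our contributions are:

- **A tuning-free schedule.** Raising the inverse temperature as $\beta_t^2\approx\log\frac{n}{n-t}$ over $n$ slides succeeds whenever $n/n_\star\to\lambda>1$. The rule uses neither $k$ nor $\mu$, and it has no learning rate.
- **A matching unconditional lower bound.** If $\lambda<1$, no one-pass learner beats chance with memory polynomially below $d\min\{d,\sqrt{N/k}\}$ bits. This budget can be polynomially larger than what the softmax rule uses.
- **The exact role of memory.** Within that budget, the best squared alignment with the tumor signal is $\log\frac1{1-\lambda}$. With $O(d^2\log N)$ bits the threshold moves, so the memory exponent is optimal when $N/k\ge d^2$.

## 2 Related Work

### 2.1 MIL Pooling and Its Theory

Sabato and Tishby [2] bound the VC dimension of max-pooled halfspaces by $O(d\log N)$. With unlimited memory, $\omega(d\log N)$ slides therefore suffice in our model. This is polynomially fewer than $n_\star$.

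Our data model is that of Barnfield, Cui and Lu [3], with a binomial number of witnesses. They show that attention can represent an accurate classifier once $\mu$ exceeds $\sqrt{2\log N}$, and they analyze training at fixed $N$. Levien and GrandPre [4] study gradient flow with a learned temperature on exponentially large bags. Neither work bounds the number of slides needed by arbitrary learners.

### 2.2 Exact Thresholds for Restricted Algorithms

Exponential weights and the recursion $s\mapsto\lambda e^s$ come from message passing for hidden cliques and submatrices, where they give the threshold $1/e$ [5, 6]. Our differential equation $s'=e^s$ is the one-pass analogue. Optimizing an online rule through such an equation is a familiar idea in statistical physics [7, 8].

Matching lower bounds for related models are known for first-order methods with boundedly many iterations [9] and for low-degree polynomials [10, 11]. Those results restrict the form of the computation. Ours restricts only what is remembered between slides.

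### 2.3 Memory–Sample Trade-Offs

Bounded memory is known to increase sample complexity [12, 13, 14]. The closest models are the non-Gaussian component problems of Dudeja and Hsu [15]. These bounds determine orders of magnitude. To our knowledge, none identifies the leading constant of a sample complexity that lies polynomially above the unrestricted one.

We borrow the idea of bounding the Fisher information of a short message from Barnes, Han and Özgür [16]. Our separate treatment of memorized patches is in the spirit of presampling [17].

## 3 Background: MIL Formulation

Let $\gamma=\mathcal N(0,I_d)$, $\varepsilon=k/N$ and $\sigma^2=\mu^2/d$. A tumor signal $w\sim\pi=\mathcal N(0,\sigma^2I_d)$ is drawn once and hidden, so $|w|\approx\mu$. A normal slide has $N$ independent patches with law $\gamma$. A tumor slide has patches

$$x_i=z_iw+\xi_i,\qquad z_i\sim\operatorname{Bernoulli}(\varepsilon),\quad \xi_i\sim\gamma,$$

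with all $z_i,\xi_i$ independent. Patch $i$ is a witness if $z_i=1$.

The learner reads $n$ tumor slides once and keeps $S$ bits between slides. Normal slides are free. We work in the asymptotic regime of the abstract, stated precisely as Assumption 1, and write

$$n_\star=\frac{Nd}{k^2\mu^4},\qquad \frac n{n_\star}\to\lambda .$$

The true positive rate TP is measured on a fresh tumor slide conditioned to contain a witness. The false positive rate FP is measured on a fresh normal slide. Both average over $w$ and over training.

## 4 Our Method

### 4.1 Theoretical Analysis

Formal statements and complete proofs are in Appendix A.

**Theorem 1 ((Informal) Success Above the Threshold).** *In the model and regime of Section 3, if $\lambda>1$, the rule of Section 4.2 has $\mathrm{TP}\to1$ and $\mathrm{FP}\to0$. It uses one pass and $O(d\log N)$ bits.*

**Theorem 2 ((Informal) Failure Below the Threshold).** *In the same setting, if $\lambda<1$, every one-pass learner with memory polynomially below $d\min\{d,\sqrt{N/k}\}$ has $\mathrm{TP}-\mathrm{FP}\to0$. The best value of $\langle\theta,w\rangle^2$ that such learners can reach with a unit vector $\theta$ tends to $\log\frac1{1-\lambda}$.*

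Both results follow one curve. Suppose the current scorer has squared alignment $s$. Softmax weights at $\beta=\sqrt s$ extract $e^s$ times as much information from the next slide as uniform weights do. Hence $ds/d\lambda=e^s$, whose solution diverges at $\lambda=1$.

The main work is to show that no other use of memory improves the factor $e^s$. We write $w=g+u$, where $g$ is independent of what has been observed and $|u|^2\approx s$. The score function of any short summary of the next slides is then, up to a small error, a conditional expectation of the exponentially weighted patch sum in direction $u$. Gaussian isoperimetry turns this bound on Fisher information into a bound on the posterior density.

### 4.2 Annealed Maxsoft

Let $X_t\in\mathbb R^{N\times d}$ be the $t$-th tumor slide, and write $\hat\theta=\theta/|\theta|$, with $\hat0=0$.

**Algorithm 1.** Set $\theta_0=0$ and, by default, $\kappa=1-1/\log N$. For $t=0,\dots,n-1$, compute

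$$\beta_t=\sqrt{-\log(1-\kappa t/n)},\qquad p=\operatorname{softmax}(\beta_tX_t\hat\theta_t),\qquad \theta_{t+1}=\theta_t+(I-\hat\theta_t\hat\theta_t^\top)X_t^\top p .$$

At test time, flag a patch $x$ if $\langle\hat\theta_n,x\rangle>\sqrt{2\log N}$. Call a slide positive if its highest-scoring patch is flagged.

This is Maxsoft for a unit-norm linear scorer and the loss $-\max_iq_i$. Because this loss is linear in the pooled score, the hard maximum enters only at prediction. The growth of $|\theta_t|$ supplies the step size.

## 5 Conclusion and Discussion

In the Gaussian rare-witness model, one linear unit with annealed softmax weights needs asymptotically as few slides as any one-pass learner within our memory budget. That class includes every attention model, optimizer and feature augmentation whose persistent state fits in the budget.

The results are asymptotic and assume independent patches with a known background. They do not cover models with $d^2$ or more parameters. When $N/k<d^2$, memory between $d\sqrt{N/k}$ and $d^2$ remains open. They also do not cover the multi-epoch training used in [1]. By analogy with [5, 6], we expect many passes to lower the constant from $1$ to $1/e$, but we do not prove this.

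## A Theoretical Analysis

### A.1 Data Generation Model

Data are generated as in Section 3.

**Assumption 1 (Scaling).** *There are constants $a\in(0,1)$ and $\lambda>0$ such that, as $N\to\infty$,*

$$d\le N^{1/a},\qquad 1\le k\le N^{-a}\min\{d,\sqrt N\},\qquad (2+a)\log N\le\mu^2\le a^{-1}\log N,\qquad n/n_\star\to\lambda.$$

In particular $d\ge N^a$ and $N\varepsilon^2\le N^{-2a}$. The assumption remains true if $a$ is decreased.

A quantity is *negligible* if it is $O(N^{-j})$ for every fixed $j$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. We write $A\lesssim B$ if $A\le N^{o(1)}B$ plus a negligible term. All estimates are uniform over learners. Note that $e^{O(\mu)}=N^{o(1)}$, and that $|w|=(1+o(1))\mu$ w.o.p.

Besides standard moment inequalities, we use three published results.

- **Gaussian isoperimetry** [18]. If $\pi(A)\ge e^{-\alpha^2/2}$, the $\sigma(\alpha+\alpha')$-neighborhood of $A$ has measure at least $1-e^{-\alpha'^2/2}$. In co-area form, for smooth $f$,
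$$\int_{y<f\le y'}|\nabla f|\,d\pi\ge\sigma^{-1}\int_y^{y'}\mathcal I\big(\pi(f>r)\big)\,dr,$$
where $\mathcal I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$.
- **Strassen's theorem** [19]. If $\rho(A)\le\pi(A^r)+\delta$ for all closed $A$, where $A^r$ is the closed $r$-neighborhood, then $\rho$ and $\pi$ have a coupling whose distance exceeds $r$ with probability at most $\delta$.
- **Freedman's inequality** [20]. A martingale started at $0$, with increments bounded by $D$ and predictable variation at most $V$, ever exceeds $x$ with probability at most $\exp(-x^2/(2V+2Dx))$.

### A.2 Model Training in One Pass

**Definition 3 (One-Pass Learner).** A learner with memory $S\ge1$ keeps a state in $\{0,1\}^S$. Its next state is any measurable function of the old state, the whole current slide, the time and an independent random seed. Its classifier is any function of the final state, the seed and the test slide. It may know all parameters except $w$.

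The seed and the workspace used within a slide are not charged to memory. Normal slides are independent of $w$, so any supply of them can be regarded as part of the seed.

### A.3 Analysis of Annealed Maxsoft

**Theorem 4 (Upper Bound).** *Under Assumption 1, Algorithm 1 can be run with $O(d\log N)$ bits and satisfies the following.*

*(a) If $\lambda>1$ and $\kappa=1-1/\log N$, then $\langle\hat\theta_n,w\rangle/|w|\to1$ in probability, $\mathrm{TP}\to1$ and $\mathrm{FP}\to0$.*

*(b) If $\lambda<1$ and $\kappa=\lambda$, then $\langle\hat\theta_n,w\rangle^2\ge\log\frac1{1-\lambda}-o(1)$ with probability $1-o(1)$.*

*Proof.* Condition on $w$ with $|w|=(1+o(1))\mu$, and put $\tau_t=\langle\hat\theta_t,w\rangle$. In both cases $\beta_t^2\le\log\log N$.

**One step.** Condition on $\theta_t$ and drop the index. The scores $q_i=\tau z_i+\mathcal N(0,1)$ are independent. (At $t=0$ the weights are uniform, and (1) below is immediate.) The variables $\omega_i=e^{\beta q_i-\beta^2/2}$ have mean $1+\varepsilon(e^{\beta\tau}-1)=1+o(1)$. Each of their fixed moments is $N^{o(1)}$, also given $z_i=1$.

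By Rosenthal's inequality their average is $1+o(1)$ w.o.p., and then $p_i=(1+o(1))\omega_i/N$ for all $i$. With $r=\sum_iz_ip_i$, and using $k\ge1$, we get

$$\mathbb Er=(1+o(1))\varepsilon e^{\beta\tau},\quad \mathbb E|p|^2=(1+o(1))\frac{e^{\beta^2}}N,\quad \mathbb Er^4\lesssim\varepsilon^4,\quad\mathbb E|p|^4\lesssim N^{-2}.\tag{1}$$

Given $z$ and $q$, the update has the law of $G=rw^\perp+|p|\xi^\perp$. Here $\xi\sim\gamma$, and $\perp$ denotes projection orthogonal to $\hat\theta$.

**The norm.** Since $G\perp\theta$, we have $|\theta_t|^2=\sum_{j<t}|G_j|^2$. By (1), $|G_j|^2$ has conditional mean $(1+o(1))de^{\beta_j^2}/N$ and conditional second moment $\lesssim(d/N)^2$.

Fix $x_0\in(0,1)$ and put $A=\sqrt{nd/(\kappa N)}$. For $t\ge x_0n$ we have $\sum_{j<t}e^{\beta_j^2}=(1+o(1))n\beta_t^2/\kappa$. Doob's inequality gives, with probability $1-o(1)$,

$$|\theta_t|=(1+o(1))A\beta_t\qquad\text{for all }t\ge x_0n.\tag{2}$$

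**The alignment.** Write $\langle\theta_t,w\rangle/A$ as its accumulated drift $Y_t$ plus a martingale. The martingale has total variance $\lesssim n(\varepsilon^2+1/N)/A^2\lesssim1/d$, so it is uniformly $o(1)$ with probability $1-o(1)$. The sequence $Y_t$ is nondecreasing, with $Y_0=0$ and increments $\lesssim1/n$.

Put $c_t=\tau_t/|w|$. By (1) and (2), for $t\ge x_0n$,

$$Y_{t+1}-Y_t=(1+o(1))\frac{\sqrt{\kappa\lambda}}n(1-c_t^2)e^{\beta_t\tau_t},\qquad \beta_t\tau_t=(1+o(1))Y_t+o(1).\tag{3}$$

While $Y_t$ is below any fixed constant $Y_*$, we have $c_t=o(1)$. So $e^{-Y_t}$ decreases by $(1+o(1))\sqrt{\kappa\lambda}/n$ per step.

For (b), this gives $Y_n\ge-\log(1-\lambda(1-x_0))-o(1)$. Divide by $\beta_n=\sqrt{-\log(1-\lambda)}$ and let $x_0\to0$.

For (a), choose $x_0$ with $x_1=x_0+\lambda^{-1/2}<1$. Then $Y_t$ passes $Y_*$ by time $x_1n$. Fix $\delta\in(0,1/4)$. While $c_t\le1-\delta$, (3) gives $Y_{t+1}-Y_t\ge\delta e^{Y_t/2}/(2n)$, so $e^{-Y_t/2}$ drops by at least $\delta/(5n)$ per step. If $Y_*$ is large enough, $c_t$ therefore exceeds $1-\delta$ before time $n$.

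It then stays large. The ratio $Y_t/(\beta_t\mu)=c_t+o(1)$ moves in steps of size $o(1)$. When it lies in $[1-3\delta,1-2\delta]$, its numerator gains $e^{\Omega(\mu)}/n$ per step and its denominator gains $O(\mu\log N/n)$, so it increases. Hence $c_n\ge1-3\delta-o(1)$. As $\delta$ was arbitrary, $c_n\to1$.

**Testing and memory.** The maximum of $N$ standard Gaussians exceeds $\sqrt{2\log N}$ with probability $o(1)$. A witness has score $(1-o(1))\mu+\mathcal N(0,1)$, which exceeds it with probability $1-o(1)$.

Finally, round $\theta_t$ at each step to a grid of mesh $N^{-j}$, with $j$ a large constant. Estimate (1) holds for any $\theta_t$. Since $n$ and $|\theta_t|$ are polynomially bounded w.o.p., the total effect on (2) and (3) is $o(1)$. The state then has $O(d\log N)$ bits. ∎

### A.4 Lower Bound for All Memory-Bounded Learners

**Theorem 5 (Lower Bound).** *Let Assumption 1 hold with $\lambda<1$, and fix $s>\log\frac1{1-\lambda}$. Every one-pass learner with*

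$$S\le N^{-a}\,d\min\{d,\sqrt{N/k}\}\tag{4}$$

*satisfies the following.*

*(a) Any unit vector $\theta$ that it outputs has $\langle\theta,w\rangle^2\le s$ w.o.p.*

*(b) Its classifier has $\mathrm{TP}-\mathrm{FP}\to0$.*

*Proof of Theorem 5.* Condition on the seed, so that the learner is deterministic. Cut the stream into *segments* of whole slides, each with $b=N\lfloor dN^{-a/4}/k\rfloor$ patches. Pad the last segment with slides that the learner ignores. Put

$$m=\varepsilon b=(1+o(1))dN^{-a/4},\qquad \Delta=\frac{b}{Nn_\star}=\sigma^4\varepsilon^2bd=o(1),\qquad I(s)=\frac s{2\sigma^2}.$$

Let $T\subseteq[b]$ be the witness set of a segment. Define

$$L_v(x)=e^{\langle v,x\rangle-|v|^2/2},\qquad D_vf=\int(x-v)L_v(x)f(x)\,d\gamma(x)=\nabla_v\,\mathbb Ef(v+\xi).$$

**Lemma 1.** *Let $w$ have any law $\rho$, and let $Y$ be a function of one segment $(T,x)$. Let $r(\cdot,Y)$ be the density of the law of $w$ given $Y$ with respect to $\rho$. Then the event $\{|w|\le2\mu,\ \log r(w,Y)>m\log^2N\}$ has negligible probability.*

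*Proof.* Put $\Lambda=\prod_{i\in T}L_w(x_i)$. Reweighting by $1/\Lambda$ makes $(T,x)$ independent of $w$, so $\mathbb E[r(w,Y)/\Lambda]=1$. Hence $\log r\le\log\Lambda+m$ w.o.p. When $|w|\le2\mu$, we have $\log\Lambda=|T||w|^2/2+\sum_{i\in T}\langle w,\xi_i\rangle=O(m\mu^2)$ w.o.p. ∎

Note that $m\log^2N=o(\sigma^{-2})$.

**Lemma 2.** *Let $0<s_0<s_1$ be constants. Suppose that the conditional density of $w$ given $C$, with respect to $\pi$, is at most $e^{I(s_0)}$ at $w$ w.o.p. Then there is $g\sim\pi$, independent of $C$, with $|w-g|^2\le s_1$ w.o.p.*

*Proof.* Let $\rho_C$ be the conditional law. Let $\delta_C$ be its mass where the density exceeds $e^{I(s_0)}$, so $\mathbb E\delta_C$ is negligible. Put $\delta=e^{-\log^2N}$.

If $\rho_C(A)>\delta_C+\delta$, then $\pi(A)\ge\delta e^{-I(s_0)}$. Isoperimetry then gives $\pi(A^r)\ge1-\delta$ for a deterministic $r=\sqrt{s_0}+o(1)$. Thus $\rho_C(A)\le\pi(A^r)+\delta_C+\delta$ for all closed $A$.

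By Strassen's theorem, the optimal transport cost from $\rho_C$ to $\pi$ for the cost $\min\{1,(|w-g|-r)_+\}$ is at most $\delta_C+\delta$. Choose optimal couplings measurably in $C$ [21, Corollary 5.22], and apply Markov's inequality. ∎

**Lemma 3.** *Let $g\sim\pi$, $K_0=\{|x|^2\le d+\sigma^{-2}\}$ and $H=\exp(d/(20\mu^4))$.*

*(i) For $0\le t\le\sigma^2$, the density of $\mathcal N(0,(1+t)I)$ with respect to $\gamma$ is $O(1)$ on $K_0$. In particular $\mathbb EL_g(x)=O(1)$ there.*

*(ii) If $0\le f\le H^2\mathbf 1_{K_0}$, then $\mathbb E(\int L_gf\,d\gamma)^2\lesssim(\int f\,d\gamma)^2$.*

*(iii) If $|f|\le1$ and $s_1$ is constant, then $\mathbb E\sup_{|u|^2\le s_1}|D_{g+u}f-D_uf|^2\lesssim d^{-1}\int f^2d\gamma$.*

*Proof.* (i) On $K_0$ the log-density is

$$-\frac d2\log(1+t)+\frac{t|x|^2}{2(1+t)}\le\frac12+\frac{d\sigma^4}4 .$$

(ii) For $x,x'\in K_0$, Gaussian integration gives

$$\mathbb EL_g(x)L_g(x')=(1+2\sigma^2)^{-d/2}\exp\frac{\sigma^2|x+x'|^2}{2(1+2\sigma^2)}\le O(1)\,e^{\sigma^2\langle x,x'\rangle}.$$

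Pairs with $\sigma^2\langle x,x'\rangle\le1$ contribute $O(1)(\int f\,d\gamma)^2$. The other pairs in $K_0^2$ have measure at most $e^{-d/(4\mu^4)}$. They contribute $O(H^4e^{2\mu^2}e^{-d/(4\mu^4)})$, which is negligible.

(iii) Let $\zeta\sim\mathcal N(0,I/2)$ and $\bar f(y)=\mathbb Ef(y+\zeta)$. Then

$$D_{g+u}f-D_uf=\mathbb E_\zeta\big[(\bar f(\zeta+g)-\bar f(\zeta))\,2(\zeta-u)\,e^{2\langle u,\zeta\rangle-|u|^2}\big].$$

Apply Cauchy–Schwarz in each unit direction. The supremum in (iii) is then $O(1)\,\mathbb E_\zeta(\bar f(\zeta+g)-\bar f(\zeta))^2$.

Differentiating the Gaussian kernel gives

$$|\nabla\bar f(y)|^2\le2\,\mathbb Ef(y+\zeta)^2,\qquad(\operatorname{tr}\nabla^2\bar f(y))^2\le8d\,\mathbb Ef(y+\zeta)^2.$$

View $g$ as a Brownian motion at time $\sigma^2$. Itô's formula yields

$$\mathbb E(\bar f(\zeta+g)-\bar f(\zeta))^2\le4(\sigma^2+d\sigma^4)\sup_{t\le\sigma^2}\mathbb Ef(\sqrt{1+t}\,\xi)^2 .$$

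The prefactor is $\lesssim1/d$. By (i) the last expectation is $\lesssim\int f^2d\gamma$, because $\sqrt{1+t}\,\xi\in K_0$ w.o.p. ∎

The next lemma is the core of the proof. It bounds the Fisher information of every short summary by that of an exponentially weighted sum, with the same leading constant.

**Lemma 4.** *Fix constants $0<s<s'$. Let $Z$ be a function of the patches of one segment, with at most $2^S$ values and $S$ as in (4). Write $P_v$ for the law given $w=v$, and put*

$$\psi_v(z)=\nabla_v\log P_v(Z=z),\qquad F(v)=\mathbb E_v[\psi_v(Z)\psi_v(Z)^\top].$$

*For large $N$ there is a set $B$ with $\pi(B)\le2e^{-I(s)}$ such that every $v\notin B$ with $|v|\le2\mu$ satisfies*

$$\sigma^4\operatorname{tr}F(v)\le e^{s'}\Delta,\qquad\sigma^4\|F(v)\|_{\rm op}\le N^{-a/2}\Delta .$$

*Proof.* Fix $s_1\in(s,s')$. Draw $w$ from $\pi$ conditioned on any subset of $\{|v|\le2\mu\}$ of measure at least $e^{-I(s)}$. We show that for every orthogonal projection $Q(w)$ of rank $r$,

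$$\big(\mathbb E|Q(w)\psi_w(Z)|^2\big)^{1/2}\le(1+o(1))\sqrt{\varepsilon^2be^{s_1}(r+s_1)}+\sqrt{N^{-3a/4+o(1)}\varepsilon^2bd}.\tag{5}$$

This suffices. Taking $Q=I$ shows that the set where the trace bound fails has measure below $e^{-I(s)}$. Projecting onto a top eigenvector of $F(w)$ does the same for the operator norm bound, since $d\ge N^a$.

**Step 1: splitting the signal.** Let $C=(T,(x_i)_{i\in T})$. By Lemmas 1 and 2, there is $g\sim\pi$, independent of $C$, such that $\mathcal G=\{|w-g|^2\le s_1\}$ holds w.o.p. Set $u=w-g$ on $\mathcal G$ and $u=0$ otherwise.

We draw $g$ using only $(w,C)$ and fresh randomness. Given $C$, the $b'=b-|T|$ remaining patches are therefore i.i.d. $\gamma$ and independent of $(w,g)$. In particular, $g$ is independent of $(C,Z)$.

Let $h$ be the average, over $i\notin T$, of the density of $x_i$ given $(C,Z)$ with respect to $\gamma$. Put $h=1$ if $b'=0$. Then $\mathbb E[h(x)\mid w,g,C]=1$.

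Let $\varphi(y)=y\log y-y+1\ge0$. Convexity and superadditivity of relative entropy give

$$b'\int\varphi(h)\,d\gamma\le\ell:=\log\frac1{P(Z\mid C)},\qquad\mathbb E\ell^2=O(S^2).\tag{6}$$

The second estimate holds because $P(\ell>S\log2+y)\le e^{-y}$.

**Step 2: an identity for the score.** Put $\varepsilon'=\varepsilon/(1-\varepsilon)$. Adding $i$ to $T$ multiplies the joint density of $(T,x)$ by $\varepsilon'L_w(x_i)$. So for integrable $\Phi$,

$$\mathbb E\sum_{i\in T}\Phi(w,x,i,T\setminus\{i\})=\varepsilon'\,\mathbb E\sum_{i\notin T}L_w(x_i)\,\Phi(w,x,i,T).\tag{7}$$

Differentiating the likelihood and applying (7) gives

$$\psi_w(Z)=\mathbb E\Big[\sum_{i\in T}\xi_i\,\Big|\,w,Z\Big]=\mathbb E[\varepsilon'b'D_wh\mid w,Z].\tag{8}$$

Write $h-1=f_0+f_1+f_2$, where

$$f_0=\min(h,2)-1,\qquad f_1=(h-2)\mathbf 1_{2<h\le H},\qquad f_2=(h-2)\mathbf 1_{h>H}.$$

We use the elementary bounds $f_0^2\le4\varphi(h)$, and $h\log h\le4\varphi(h)$ when $h\ge2$. Since $D_v1=0$,

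$$D_wh=D_uh+(D_w-D_u)f_0+\big[D_wf_1-D_u(f_1+f_2)\big]+D_wf_2.\tag{9}$$

By Jensen's inequality and $e^{O(\mu^2)}=N^{O(1)}$, all these terms have polynomially bounded fourth moments. The complement of $\mathcal G$ therefore contributes negligibly below.

**Step 3: the main term.** The vector $b'D_uh$ is the conditional expectation, given $(w,g,C,Z)$, of $\sum_{i\notin T}(x_i-u)L_u(x_i)$. Given $(w,g,C)$, the summands are independent and centered, with covariance $e^{|u|^2}(I+uu^\top)$. Hence

$$\mathbb E|Q(w)\,\varepsilon'b'D_uh|^2\le\varepsilon'^2be^{s_1}(r+s_1).\tag{10}$$

**Step 4: small density.** Since $g$ is independent of $(C,Z)$, Lemma 3(iii) and (6) give

$$\mathbb E|\varepsilon'b'(D_w-D_u)f_0|^2\lesssim\varepsilon^2bS/d.\tag{11}$$

**Step 5: intermediate density.** Let $K=K_0\cap\{|\langle u,x\rangle|\le\log^{2/3}N\}$. Its complement has negligible $\gamma$-measure. For $v\in\{w,u\}$ and $0\le f\le h$, Jensen's inequality and $\mathbb E[h\mid w,g,C]=1$ give

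$$\mathbb E\Big(\int_{K^c}(1+|x-v|)L_vf\,d\gamma\Big)^2\le\mathbb E\int_{K^c}(1+|x-v|)^2L_v^2\,d\gamma .$$

This is negligible by Cauchy–Schwarz. We may therefore restrict $f_1$ and $f_2$ to $K$ in such integrals.

On $\mathcal G$ we have $L_w=L_gL_ue^{-\langle u,g\rangle}$ and $|\langle u,g\rangle|=O(\mu)$. So

$$L_u\le N^{o(1)},\qquad L_w\le N^{o(1)}L_g\qquad\text{on }K.\tag{12}$$

Next, if $0\le f\le h\mathbf 1_{h>2}$, then

$$|D_v(f\mathbf 1_K)|\lesssim\int_{K\cap\{f>0\}}L_v\,\varphi(h)\,d\gamma.\tag{13}$$

To see this, fix a unit vector $\nu$ and put $y=\langle\nu,x-v\rangle$. Where $y\le2\sqrt{\log h}+\log N$, we have $yf\le O(\log N)\varphi(h)$. Elsewhere $y>\log N$ and $f\le e^{y^2/4}$. That part is negligible, because $y$ is standard normal under $L_v\gamma$.

For $v=u$, combine (12), (13) and (6). For $v=w$, also apply Lemma 3(ii) to $\varphi(h)\mathbf 1_{2<h\le H}\mathbf 1_{K_0}$, which is independent of $g$. The result is

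$$\mathbb E\big|\varepsilon'b'[D_wf_1-D_u(f_1+f_2)]\big|^2\lesssim\varepsilon^2S^2.\tag{14}$$

**Step 6: memorized patches.** Put $\alpha_{C,Z}=f_2/h\in[0,1]$, with $0/0=0$. For $i\in T$, let $\alpha_i=\alpha_{C\setminus i,Z}(x_i)$, where $C\setminus i$ omits the index $i$ and its patch. By (7),

$$\mathbb E[\varepsilon'b'D_wf_2\mid w,Z]=\mathbb E\Big[\sum_{i\in T}\alpha_i\xi_i\,\Big|\,w,Z\Big].$$

The Gaussian matrix $(\xi_i)_{i\in T}$ has at most $d$ rows and operator norm at most $3\sqrt d$ w.o.p. On that event, $|\sum_i\alpha_i\xi_i|^2\le9d\sum_i\alpha_i$.

By (7), (12), Lemma 3(i) and (6),

$$\mathbb E\sum_{i\in T}\alpha_i=\varepsilon'\,\mathbb E\Big[b'\!\int L_wf_2\,d\gamma\Big]\lesssim\varepsilon\,\mathbb E\Big[b'\!\int f_2\,d\gamma\Big]\lesssim\frac{\varepsilon S}{\log H}\lesssim\frac{\varepsilon S}d .$$

Hence

$$\mathbb E\big|\mathbb E[\varepsilon'b'D_wf_2\mid w,Z]\big|^2\lesssim\varepsilon S.\tag{15}$$

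**Step 7: summing up.** Divided by $\varepsilon^2bd=\varepsilon md$, the errors (11), (14) and (15) total

$$\frac S{d^2}+\frac{\varepsilon S^2}{md}+\frac S{md}=O(N^{-3a/4})$$

by (4). Now (8), (9), (10) and the triangle inequality in $L^2$ give (5). ∎

We now accumulate over segments. Let $Z_t$ be the state after segment $t$, and let $\Pi_t=(Z_1,\dots,Z_t)$. The posterior density of $w$ with respect to $\pi$ is $R_t(v)=P_v(\Pi_t)/P(\Pi_t)$. It is smooth and positive.

**Lemma 5.** *For $s$ as in Theorem 5, $R_t(w)\le e^{I(s)}$ w.o.p. at the final time $t$.*

*Proof.* Choose $\delta>0$ with $\lambda+2\delta<1$ and $-\log(1-\lambda-2\delta)\le s$. The function $\bar s(x)=-\log(1-\delta-x)$ satisfies $\int_0^xe^{\bar s}=\bar s(x)-\bar s(0)$, with $\bar s(0)>0$.

Take a fine fixed partition $0=\lambda_0<\dots<\lambda_L=\lambda+\delta$, and put $s_l=\bar s(\lambda_l)$. For a small constant $c>0$,

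$$\sum_{i\le l}(\lambda_i-\lambda_{i-1})e^{s_i+2c}\le s_l-4c\qquad(1\le l\le L).\tag{16}$$

Say that $t$ is in *phase* $l$ if $\lambda_{l-1}<t\Delta\le\lambda_l$. We prove by induction on $l$ that, w.o.p., $\log R_t(w)\le I(s_l)$ throughout phase $l$. There are polynomially many times and boundedly many phases, so union bounds preserve negligibility.

**Bounding the gradient.** We have $\nabla\log R_t(w)=\sum_{j\le t}\psi_j$, where $\psi_j$ is the score of $Z_j$ given $\Pi_{j-1}$. These are martingale differences for the filtration generated by $(w,\Pi_j)$.

For $j$ in phase $i$, apply Lemma 4 given $\Pi_{j-1}$, with parameters $s_i+c$ and $s_i+2c$. Call the exceptional set $B_j$, and put

$$\tilde\psi_j=\sigma^2\psi_j\mathbf 1\{w\notin B_j,\ |w|\le2\mu\}.$$

Fix $t$ in phase $l$. By (16), the conditional covariances of $\tilde\psi_1,\dots,\tilde\psi_t$ have traces summing to at most $s_l-4c+o(1)$. Their operator norms sum to $O(N^{-a/2})$.

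By the first identity in (8), every fixed conditional $L^q$ norm of $\tilde\psi_j$ is $O(\sigma^2\sqrt{md})\lesssim N^{-a/8}$. Truncate $\tilde\psi_j$ at length $N^{-a/10}$ and recenter. W.o.p. this changes the sum negligibly, and it does not increase the conditional covariances.

Let $M_j$ be the partial sums of the truncated vectors, stopped when $|M_j|^2>s_l-3c$. Then $|M_j|^2$ minus its compensator is a martingale with increments $O(N^{-a/10})$ and predictable variation $O(N^{-a/2}+N^{-a/5})$. By Freedman's inequality, stopping has negligible probability. Hence $|\sum_{j\le t}\tilde\psi_j|^2\le s_l-2c$ w.o.p.

We next remove the indicators. Put $y_+=I(s_l+c/2)$. For $j\le t$ in phase $l$,

$$P\big(w\in B_j,\ \log R_t(w)\le y_+\big)\le e^{y_+}\,\mathbb E\pi(B_j)\le2e^{-I(c/2)} .$$

For $j$ in an earlier phase, the induction hypothesis and the same computation at time $j$ show that $P(w\in B_j)$ is negligible.

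Since $\mathbb E|\nabla\log R_t(w)|^2\le tmd$, Cauchy–Schwarz now shows that

$$\mathbb E\Big[|\nabla\log R_t(w)|\ ;\ \log R_t(w)\le y_+,\ \ \sigma^4|\nabla\log R_t(w)|^2>s_l-2c\Big]\quad\text{is negligible.}\tag{17}$$

**From the gradient to the density.** Let $V(y)=\pi(\log R_t>y)$, which is at most $e^{-y}$. Let $\eta>0$ be a constant, and take $I(s_l-c)\le y\le y_+-\eta$. Isoperimetry gives

$$\int_{y<\log R_t\le y+\eta}|\nabla\log R_t|\,d\pi\ \ge\ (1-o(1))\,\eta\,\sigma^{-2}\sqrt{s_l-c}\ V(y+\eta).$$

On the domain of integration, $d\pi\le e^{-y}R_t\,d\pi$. So by (17), the expectation of the left side is at most

$$\sigma^{-2}\sqrt{s_l-2c}\ \mathbb E[V(y)-V(y+\eta)]+e^{-y}\cdot\text{negligible}.$$

Fix $1<\varrho<\sqrt{(s_l-c)/(s_l-2c)}$, and choose $\eta$ with $e^\eta<1+\varrho\eta$. Then $U(y)=e^y\,\mathbb EV(y)\le1$ satisfies

$$U(y+\eta)\le\frac{e^\eta}{1+\varrho\eta}\,U(y)+\text{negligible}.$$

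Iterate over a range of length $I(c)=N^{\Omega(1)}$. This shows that $U$ is uniformly negligible on $[I(s_l),y_+]$.

Since $P(y<\log R_t(w)\le y+1)\le eU(y)$, the value $\log R_t(w)$ avoids the window $(I(s_l),y_+]$ w.o.p. This holds for every $t$ in phase $l$.

By induction, or because $R_0=1$, the sequence starts the phase below the window. By Lemma 1, applied given $\Pi_{t-1}$, its upward jumps are at most $m\log^2N$ w.o.p. This is less than the width $I(c/2)$ of the window. So the sequence stays below the window, which completes the induction. ∎

**Proof of (a).** Apply Lemma 5 with some $s''\in(\log\frac1{1-\lambda},s)$. Up to a negligible term,

$$P(\langle\theta,w\rangle^2>s)\le e^{I(s'')}\cdot2e^{-I(s)},$$

which is negligible.

**Proof of (b).** Condition on the final transcript. Let $\rho$ be the posterior conditioned on $\{R_t\le e^{I(s)},\ |v|\le2\mu\}$. With probability $1-o(1)$ this set has posterior mass $1-o(1)$, and then $\rho\le2e^{I(s)}\pi$. Also condition the test slide on having at most $m$ witnesses. These changes alter the law of the test slide by $o(1)$ in total variation.

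Its likelihood ratio against a normal slide now has second moment $\mathbb E\exp(|T\cap T'|\langle v,v'\rangle)$. Here $v,v'\sim\rho$ and the witness sets $T,T'$ are all independent.

For $y\ge y_0=4\mu\sqrt s$,

$$P(\langle v,v'\rangle>y)\le2\exp\Big(I(s)-\frac{y^2}{8\sigma^2\mu^2}\Big)\le2\exp\Big(-\frac{y^2}{16\sigma^2\mu^2}\Big).$$

Since $m\sigma^2\mu\to0$, integrating this tail gives

$$\mathbb Ee^{j\langle v,v'\rangle}\le e^{jy_0}+1\le(2e^{y_0})^j\qquad(1\le j\le m).$$

The second moment is therefore at most $(1+o(1))(1+2\varepsilon^2e^{y_0})^N$. This is $1+o(1)$, because $N\varepsilon^2\le N^{-2a}$ and $e^{y_0}=N^{o(1)}$.

Thus, given the transcript, tumor and normal slides are $o(1)$ apart in total variation. A tumor slide contains a witness with probability at least $1-1/e$, and otherwise has the law of a normal slide. Hence $\mathrm{TP}-\mathrm{FP}\to0$. This proves Theorem 5. ∎

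### A.5 Quadratic Memory Moves the Threshold

**Proposition 6.** *Under Assumption 1 with $\lambda=0.98$, some one-pass learner with $O(d^2\log N)$ bits has $\mathrm{TP}\to1$ and $\mathrm{FP}\to0$.*

*Proof.* Read $\lfloor n_\star/2\rfloor$ slides, which contain $M=(1+o(1))d/(2\varepsilon^2\mu^4)$ patches. Store their mean $\bar x$ and centered scatter matrix $W$ to inverse polynomial precision. Limits below are in probability.

Given the witness indicators and $w$, we have $\bar x=\bar zw+\xi/\sqrt M$, with $\bar z=(1+o(1))\varepsilon$. So $v=\bar x/|\bar x|$ satisfies

$$\langle v,w\rangle=\varepsilon\mu^2\sqrt{M/d}+o(1)\to1/\sqrt2 .$$

An orthogonal change of basis among the patches gives $W=\sum_{i<M}y_iy_i^\top$, where the $y_i$ are conditionally independent of each other and of $\bar x$. Here $y_1\sim\mathcal N(\chi w,I)$ with $\chi^2=(1+o(1))\varepsilon M$, and the other $y_i$ have law $\gamma$. The component of $Wv$ orthogonal to $v$ is therefore distributed as

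$$\chi\langle y_1,v\rangle w^\perp+\Big(\sum_i\langle y_i,v\rangle^2\Big)^{1/2}\xi^\perp .$$

Its norm is $(1+o(1))\sqrt{Md}$, so its direction $v'$ satisfies

$$\langle v',w\rangle=\frac{\varepsilon M\langle v,w\rangle\mu^2}{\sqrt{Md}}+o(1)\to\frac12 .$$

Thus $\hat\theta=(\sqrt2v+v')/\sqrt3$ has $\langle\hat\theta,w\rangle\to\sqrt{3/4}$.

Now run Algorithm 1 with nominal length $n'=\lceil1.01n_\star\rceil$. Start it at $t_0=\lceil(1-e^{-3/4})n'\rceil$ from $\theta_{t_0}=A\beta_{t_0}\hat\theta$, with $A$ computed for $n'$. Then (2) and (3) hold from $t_0$ on, with $Y_{t_0}\to3/4$.

So $Y_t$ passes any constant within $e^{-3/4}n'/\sqrt{1.01}$ steps. This leaves a constant fraction of $n'$ steps, and the rest of the proof of Theorem 4(a) applies. The total number of slides is

$$\big(\tfrac12+1.01e^{-3/4}+o(1)\big)n_\star<0.98\,n_\star .\qquad∎$$
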